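# A Sharp Polynomial Threshold for Node Localization under Relative Spectral Quantization on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid positional encoding describes a node by its anchor distances and by the quantized squares of $m$ low-frequency Laplacian eigenvectors. Yan et al. prove a converse with a budget of order $\log n$ for an absolute quantization step. They leave open the *relative* quantizer, whose step is $\eta$ times the largest energy. We determine its threshold on random $r$-regular graphs, for fixed $r\ge3$, fixed $\eta\in(0,1)$, and $m=n^{\alpha+o(1)}$ with $0\le\alpha<1$. The answer involves an explicit constant $\sigma_g^2$ that depends on the degree and the girth $g$.

If $\alpha<\eta/(2-\eta)$ or $\eta\sigma_g^2>2$, then with high probability almost every node receives the zero spectral code. If both inequalities are strictly reversed, the spectral code alone localizes almost every node. The main step identifies the largest squared entry of these unit eigenvectors as $(2+o(1))\max\{1+\alpha,\alpha\sigma_g^2\}(\log n)/n$. On random cubic graphs with $\eta=0.7$, a single triangle makes the spectral code fail for every $\alpha<1$.

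## 1 Introduction

A positional encoding can identify a node only if few other nodes share its code. Yan et al. (2026a) count the codes produced by anchor distances and quantized spectral energies. Their converse rules out localization on random regular graphs when a code budget falls below $\log n$.

That theorem concerns an absolute quantization step. The experimental protocol of the same paper defines the step as a fraction $\eta$ of the largest energy, and the paper lists the analysis of such quantizers as future work. It organizes its experiments with $k$ anchors by the ratio
$$\rho_{\rm eng}=\frac{k\log\log n+m\log(2/\eta)}{\log n},$$
which suggests that about $\log n/\log(2/\eta)$ eigenvectors suffice.

**Motivation:** *How many eigenvectors does the relative quantizer need, and how far can the logarithmic converse be raised?*

For fixed $\eta$, it needs polynomially many. The step is set by an extreme entry, so a node receives a nonzero coordinate only through a large deviation. The constant in front of the extreme entry therefore determines the exponent of the threshold.

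**Outline & Primary Contributions:** All results below concern random regular graphs of fixed degree, fixed $\eta\in(0,1)$, and $m=n^{\alpha+o(1)}$ with $0\le\alpha<1$.

1. We find the largest entry of the first $m$ nontrivial eigenvectors, with its sharp constant. It can be governed by the shortest cycle.
2. We show that for $\alpha<\eta/(2-\eta)$ the spectral code reduces the error of any anchor set by only $o(1)$.
3. We prove matching achievability when $\eta\sigma_g^2<2$, and failure for every $\alpha<1$ when $\eta\sigma_g^2>2$.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 states the results, and Section 5 evaluates them for cubic graphs.

## 2 Literature Review

### 2.1 Hybrid Positional Encodings

Yan et al. (2026a) give the image-size identity and the converse described above. Yan et al. (2026b) refine the count. They also give achievability criteria for a Gaussian surrogate and, under a collision assumption, for actual eigenvectors. Both theories use an absolute step.

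### 2.2 Eigenvectors of Random Regular Graphs

For fixed degree, Huang and Yau (2024), extending Bauerschmidt et al. (2019), prove $\|\phi\|_\infty\le(\log n)^{O(1)}/\sqrt n$. Huang et al. (2024a,b) prove optimal eigenvalue rigidity.

Backhausz and Szegedy (2019) show that eigenvectors converge locally to the Gaussian waves of Elon (2009), possibly with a loss of variance. He et al. (2025) obtain variance one for a fixed number of edge eigenvectors, and He et al. (2026) obtain it in the bulk. For Wigner matrices, sharp results on the largest entry are due to Benigni and Lopatto (2022) and Osman (2026).

### 2.3 Relation to Our Work

We need Gaussian tails at polynomially small probabilities, for polynomially many eigenvectors, and also at vertices on short cycles. Weak convergence and fixed moments do not provide these.

Three ideas are borrowed. Writing an edge eigenvector as a sum over a resampled boundary comes from He et al. (2025), who build on the local resampling of Bauerschmidt et al. (2019). The principle that many switchings act like a Gaussian perturbation appears in Bauerschmidt et al. (2017) and OpenAI (2026). The non-backtracking variables in (5) below are standard; see Anantharaman (2017).

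## 3 Problem Formulation

Let $G\sim\mathcal G_{n,r}$ be a uniform simple $r$-regular graph, with $r\ge3$ fixed. Let $\phi_1,\dots,\phi_n$ be any orthonormal eigenbasis of its normalized Laplacian, in order of nondecreasing eigenvalue. Put
$$u_j=\sqrt n\,\phi_j,\qquad W=\max_{v\in V}\ \max_{2\le j\le m+1}u_j(v)^2 .$$
The relative code of Yan et al. (2026a, Eqs. 152–153) is equivalent to
$$Z(v)=\Big(\operatorname{round}\frac{u_j(v)^2}{\eta W}\Big)_{j=2}^{m+1},$$
with ties broken by any fixed rule. For an anchor list $\mathcal A$, let $D_{\mathcal A}(v)$ be the vector of distances to the anchors, and let $F=(D_{\mathcal A},Z)$.

The least error in recovering a uniform vertex from a map $f$ is
$$\operatorname{Err}^*(f)=1-|\operatorname{Im}f|/n$$
(Yan et al., 2026a, Lemma 1). Throughout, $\eta\in(0,1)$ is fixed and $1\le m=n^{\alpha+o(1)}$, with fixed $\alpha\in[0,1)$.

## 4 Theoretical Analysis

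We first reduce the converse to counting nonzero codes. We then determine $W$ and deduce the threshold. All proofs are in Appendix A.

### 4.1 Zero-code reduction

**Lemma 1.** *If $n_+$ vertices have $Z(v)\ne0$, then for every $\mathcal A$,*
$$\operatorname{Err}^*(D_{\mathcal A})-n_+/n\le\operatorname{Err}^*(F)\le\operatorname{Err}^*(Z).$$

### 4.2 Peak spectral energy

Put $q=r-1$ and $s=q^{-1/2}$, and define
$$\Phi(t)=\Big(1+\frac{r-2}{r}\,t\Big)s^t,\qquad
\sigma_g^2=1+2\sum_{i\ge1}\Phi(ig)=\frac{1+s^g}{1-s^g}+\frac{2(r-2)g\,s^g}{r(1-s^g)^2}.$$
We have $\Phi(t+1)/\Phi(t)\le\Phi(1)=2\sqrt q/r<1$, so $\sigma_g^2$ decreases to $1$. The proof shows that $\sigma_g^2$ is the asymptotic variance of a low-frequency eigenvector on a $g$-cycle.

**Theorem 2 (Peak energy).** *Let $g(G)$ be the girth. In the setting of Section 3,*
$$\frac{W}{2\log n}-\max\{1+\alpha,\ \alpha\sigma_{g(G)}^2\}\xrightarrow{\mathbb P}0 .$$

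The first term comes from about $nm$ entries of variance one. The second comes from $O(m)$ entries of larger variance on the shortest cycles.

### 4.3 Random-regular threshold

**Theorem 3 (Sharp threshold).** *In the setting of Section 3, fix $g\ge3$ and condition on $g(G)=g$.*

1. *Suppose $\alpha<\eta/(2-\eta)$ or $\eta\sigma_g^2>2$. There is $c>0$ such that, with probability tending to one, $n_+\le n^{1-c}$. On this event, simultaneously for all anchor lists,*
$$\operatorname{Err}^*(F)\ge\operatorname{Err}^*(D_{\mathcal A})-n^{-c}.$$
2. *Suppose $\alpha>\eta/(2-\eta)$ and $\eta\sigma_g^2<2$. Then $\operatorname{Err}^*(Z)\xrightarrow{\mathbb P}0$, and hence $\operatorname{Err}^*(F)\xrightarrow{\mathbb P}0$ for any anchors.*

The next two statements do not condition on the girth.

**Corollary 4 (Failure of the logarithmic budget).** *Let $0<\alpha<\eta/(2-\eta)$, and choose any $k\le c\log n/\log\log n$ anchors, with $c<1$ fixed. Then $\rho_{\rm eng}=n^{\alpha+o(1)}$, yet $\operatorname{Err}^*(F)\xrightarrow{\mathbb P}1$.*

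**Corollary 5 (Limit law).** *Let $\eta/(2-\eta)<\alpha<1$, and suppose $\eta\sigma_g^2\ne2$ for all $g\ge3$. Then $\operatorname{Err}^*(Z)$ converges in law to a $\{0,1\}$-valued variable, which equals $0$ with probability*
$$\exp\Big(-\sum_{g\ge3:\ \eta\sigma_g^2>2}\frac{q^g}{2g}\Big).$$

## 5 Values for Cubic Graphs

For $r=3$, the constants $\sigma_3^2,\dots,\sigma_6^2$ are approximately $3.786$, $2.852$, $2.299$ and $1.939$. The table evaluates the results on the quantization grid of Yan et al. (2026a).

| $\eta$ | Threshold for $m$ | Girth needed | Limiting success probability above threshold |
|---|---|---|---|
| 0.1 | $n^{1/19}$ | any | $1$ |
| 0.3 | $n^{3/17}$ | any | $1$ |
| 0.5 | $n^{1/3}$ | any | $1$ |
| 0.7 | $n^{7/13}$ | $\ge4$ | $e^{-4/3}\approx0.264$ |
| 0.9 | $n^{9/11}$ | $\ge6$ | $e^{-98/15}\approx0.0015$ |

## Limitations

**Theory scope.** We do not treat the boundary between the two regimes of Theorem 3, the range $m=n^{1-o(1)}$, or $\eta\to0$. Success means that almost every node is identified.

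**Finite sizes.** The results are asymptotic, and $n^{1/19}<2$ at the sizes tested by Yan et al. (2026a). They concern the relative rule as defined there. Table 9 of that paper lists more codes for $m=1$ than this rule permits, so we do not compare with its numerical thresholds.

## References

- M. Aizenman, R. Peled, J. Schenker, M. Shamis, and S. Sodin. 2017. Matrix regularizing effects of Gaussian perturbations. *Commun. Contemp. Math.*, 19.
- N. Anantharaman. 2017. Quantum ergodicity on regular graphs. *Comm. Math. Phys.*, 353.
- Á. Backhausz and B. Szegedy. 2019. On the almost eigenvectors of random regular graphs. *Ann. Probab.*, 47.
- R. Bauerschmidt, J. Huang, A. Knowles, and H.-T. Yau. 2017. Bulk eigenvalue statistics for random regular graphs. *Ann. Probab.*, 45.
- R. Bauerschmidt, J. Huang, and H.-T. Yau. 2019. Local Kesten–McKay law for random regular graphs. *Comm. Math. Phys.*, 369.
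- L. Benigni and P. Lopatto. 2022. Optimal delocalization for generalized Wigner matrices. *Adv. Math.*, 396.
- B. Bollobás. 1980. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.*, 1.
- Y. Elon. 2009. Gaussian waves on the regular tree. arXiv:0907.5065.
- Y. He, J. Huang, and X. Wang. 2026. Bulk universality of random regular graphs. arXiv:2610.08127.
- Y. He, J. Huang, and H.-T. Yau. 2025. Gaussian waves and edge eigenvectors of random regular graphs. arXiv:2502.08897.
- J. Huang, T. McKenzie, and H.-T. Yau. 2024a. Optimal eigenvalue rigidity of random regular graphs. arXiv:2405.12161.
- J. Huang, T. McKenzie, and H.-T. Yau. 2024b. Ramanujan property and edge universality of random regular graphs. arXiv:2412.20263.
- J. Huang and H.-T. Yau. 2024. Spectrum of random $d$-regular graphs up to the edge. *Comm. Pure Appl. Math.*, 77.
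- OpenAI. 2026. GOE bulk universality for fixed-degree random regular graphs. Preprint, github.com/openai/math.
- M. Osman. 2026. Precise delocalisation and Gumbel laws for eigenvectors of Wigner matrices. arXiv:2609.11630.
- Z. Yan, Z. Xie, C. Liu, Y. Lv, R. Duan, Y. Wang, and B. Zeng. 2026a. Information-theoretic limits of positional identifiability under hybrid graph encodings. See also arXiv:2603.25030.
- Z. Yan, Y. Li, H. Li, Z. Xie, C. Liu, Z. Tu, and Y. Wang. 2026b. Converse and collision-based achievability for node localization with hybrid distance-spectral graph positional encodings. arXiv:2608.30152.
- A. Yu. Zaitsev. 1987. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields*, 74.

## A Proofs for Section 4

We show that low-frequency eigenvectors are stable when a few edges are switched (A.2–A.4). Resampling the boundary of a ball then expresses each entry as a sum of independent terms (A.5–A.6). The theorems follow by moment arguments (A.7–A.9).

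### A.1 Conventions and cited results

Let $H$ be $s$ times the adjacency matrix. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$, with eigenvectors $\phi_j$. Fix $\varepsilon\in(0,1/2)$ such that $m+1\le n^{1-\varepsilon}$ for large $n$. An index $j$ is *low* if $2\le j\le3n^{1-\varepsilon}$.

From now on $j,k,l$ denote eigenvalue indices, and **every walk is non-backtracking**. We write $n^{-\infty}$ for a quantity that is $O(n^{-C})$ for every $C$. All estimates are uniform in the vertices and indices involved.

Represent a graph by a perfect matching $M$ of the half-edges $[n]\times[r]$, viewed as an involution. Let $v(h)$ be the vertex of the half-edge $h$. Fix a small $c_0\in(0,1/100)$ and put $R=\lceil c_0\log_qn\rceil+1$. Call $M$ *tame* if its graph is simple and:

- no connected subgraph on at most $R$ vertices has more edges than vertices;
- for each $t\le R$, there are at most $q^t\log n$ cycles of length $t$.

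The expected number of minimal subgraphs violating the first condition is $O(R^2q^R/n)$. The expected number of $t$-cycles is $O(q^t/t)$. By Markov's inequality, $G$ is tame with probability $1-o(1)$.

Fix any $c\le c_0$. In a large tame graph, every ball of radius $(c/4)\log_qn$ has at most one cycle, and only $O(n^{3c/4}\log^2n)$ such balls have one. Tame graphs therefore belong to the event $\overline\Omega$ of Huang et al. (2024a, Definition 2.1) for every such $c$. On that event, the following hold with probability $1-n^{-\infty}$.

**(I1) Delocalization.** Every unit eigenvector $\phi$ satisfies $\sqrt n\|\phi\|_\infty\le B:=(\log n)^{C}$.

**(I2) Rigidity.** For $j\ge2$, $|\lambda_j-\gamma_j|\le n^{-2/3+o(1)}\min(j,n+1-j)^{-1/3}$. Here the $\gamma_j$ are the classical locations for the Kesten–McKay density on $[-2,2]$, which vanishes like a square root at $\pm2$.

**(I3) Local law.** Put $z_0=2+\mathrm in^{-1/2}$, $\Gamma=(H-z_0)^{-1}$ and $R'=\lfloor(c_0/32)\log_qn\rfloor$. For some fixed $b\in(0,1/4)$ and all $x,y$, we have $|\Gamma_{xy}-P_{xy}|\le n^{-b}$. Here $P$ is the resolvent at $z_0$ of the radius-$R'$ neighborhood of $\{x,y\}$, completed to an $r$-regular graph by attaching infinite trees.

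Statements (I1) and (I3) follow from Huang and Yau (2024, Theorem 4.2), restated in Huang et al. (2024a, Theorem 2.4; 2024b, Section 2). Statement (I2) is Huang et al. (2024b, Theorem 1.1 and the discussion after it).

Call a tame matching *good* if (I1)–(I3) hold. It suffices to prove the theorems for a uniform good $M$, and probabilities refer to this law from now on. We use two further results.

**(I4) Gaussian coupling** (Zaitsev, 1987, with Strassen's theorem). Consider a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $\tau$. For any $\delta>0$, it can be coupled with a Gaussian of the same covariance so that their distance exceeds $\delta$ with probability at most $Cd^{5/2}\exp(-\delta/(Cd^{5/2}\tau))$.

**(I5) Minami bound** (Aizenman et al., 2017). Add a $d\times d$ GOE matrix with off-diagonal variance $1/d$ to any fixed real symmetric matrix. The sum has at least $K$ eigenvalues in an interval $I$ with probability at most $(C|I|d)^K$.

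**Consequences of rigidity.** By (I2) and the square-root behavior, there is $D=n^{o(1)}$ with the following property. For any two good graphs, possibly equal, with primes marking the second,
$$|\lambda_l-\lambda'_k|\ge c\,|k-l|\,n^{-2/3}\max(k,l)^{-1/3}\quad\text{if }|k-l|\ge D,\ \min(k,l)\le3n^{1-\varepsilon}.\tag{1}$$
Also,
$$2-\lambda_l\ge c(l/n)^{2/3}\quad(l\ge D),\qquad |2-\lambda_k|\le Cn^{-2\varepsilon/3}\quad(k\text{ low}).\tag{2}$$
Summing (1) gives, for low $j$ and $k$,
$$\sum_{l:\,|l-k|\ge D}\frac1{(\lambda_l-\lambda'_k)^2}\le Cn^{2-2\varepsilon/3},\qquad
\sum_{\substack{i\le j\le l\\ l-i\ge D}}\frac1{(\lambda_l-\lambda'_i)^2}\le Cn^{2-2\varepsilon/3}\log n.\tag{3}$$

**Consequence of the local law.** The resolvent of the infinite tree is $m_r(-s\,m_{\rm sc})^{\operatorname{dist}(x,y)}$, where $m_r$ and $m_{\rm sc}$ are the Kesten–McKay and semicircle Stieltjes transforms. At $z_0$ they equal $-1/(1-s^2)$ and $-1$ up to $O(n^{-1/4})$, and $|m_{\rm sc}|<1$.

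Summing over lifts expresses $P_{xy}$ as a sum over walks from $x$ to $y$. A connected graph with at most one cycle has at most two such walks of each length. Hence, for $L\le R'$,
$$\Gamma_{xy}=-\frac1{1-s^2}\sum_{\omega:x\to y,\ |\omega|\le L}s^{|\omega|}+O(s^L+n^{-b}).\tag{4}$$

**Half-edge variables.** Define
$$\psi_k(h)=u_k(v(h))-s\,u_k(v(Mh)).\tag{5}$$
For a fixed good graph, a uniform $h$, and low $k,l$, orthogonality gives
$$\mathbb E\psi_k(h)=0,\qquad \mathbb E\psi_k(h)\psi_l(h)=\delta_{kl}\nu_k,\qquad \mathbb E\psi_k(h)\psi_l(Mh)=\delta_{kl}\,s(\lambda_k-2),\tag{6}$$
where
$$\nu_k=1+s^2-\frac{2\lambda_k}{r}=\frac{(1-s^2)^2}{rs^2}+O(n^{-2\varepsilon/3}).$$

### A.2 Stability under rewiring

Put $\kappa=\min(b,\varepsilon/6,c_0/64)$. A *$\beta$-block* is a maximal interval of indices whose consecutive eigenvalue gaps are less than $n^{-1+\beta}$.

For good $M,M'$, let $S=\{h:Mh\ne M'h\}$ and $N=|S|$. Call $h\in S$ *$L$-clear* if:

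- $h$ is the only half-edge of $S$ at $v(h)$;
- in $M$, no walk of length $1,\dots,L$ that leaves $v(h)$ by a half-edge other than $h$ ends in $v(S)$.

**Lemma 6.** *Fix $0<\beta\le\kappa$ and let $N\le n^{\beta/2}$. Let $J$ be a $\beta$-block of either graph that meets $[2,2n^{1-\varepsilon}]$, and put $Q=(\langle\phi_l,\phi'_k\rangle)_{l,k\in J}$. Then:*

1. *$|\lambda_j-\lambda'_j|\le Nn^{-1+o(1)}$ for every low $j$.*
2. *$|J|\le D$ and $\|Q^{\mathsf T}Q-I\|\le N^2n^{-2\beta+o(1)}$.*
3. *If $h$ is $L$-clear, $L\le R'$ and $k\in J$, then*
$$\Big|\psi'_k(h)-\sum_{l\in J}Q_{lk}\psi_l(h)\Big|\le N\big(CBs^L+n^{-\beta+o(1)}\big).$$

*Proof.* By (I1),
$$|\lambda_l-\lambda'_k|\,|\langle\phi_l,\phi'_k\rangle|=|\langle\phi_l,(H-H')\phi'_k\rangle|\le2NB^2/n.\tag{7}$$

*Part 1.* By symmetry, assume $x=\lambda'_j-\lambda_j>0$. The spans of $\phi'_1,\dots,\phi'_j$ and of $\phi_j,\dots,\phi_n$ share a unit vector. By (3) and (7),
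$$1\le\sum_{k\le j\le l}\langle\phi_l,\phi'_k\rangle^2\le\frac{4N^2B^4}{n^2}\Big(\frac{D^2}{x^2}+Cn^{2-2\varepsilon/3}\log n\Big).$$
The second term contributes $o(1)$, so $x\le3NB^2D/n$.

*Part 2.* By (1), any $D$ consecutive low gaps sum to at least $cDn^{-1+\varepsilon/3}$. Thus $|J|\le D$, and all indices in $J$ are low. Part 1 gives
$$|\lambda_l-\lambda'_k|\ge\tfrac12n^{-1+\beta}\qquad(k\in J,\ l\notin J).\tag{8}$$
The matrix $I-Q^{\mathsf T}Q$ is positive semidefinite, with trace $\sum_{k\in J,\,l\notin J}\langle\phi_l,\phi'_k\rangle^2$. Apply (7), using (8) when $|k-l|<D$ and (3) otherwise.

*Part 3.* Put $E=\lambda'_k$ and $\Gamma^J=\sum_{l\notin J}\phi_l\phi_l^{\mathsf T}/(\lambda_l-E)$. With $l_0=n^{1-\varepsilon/2}$, estimates (1), (2) and (8) give
$$\frac1n\sum_{l\le l_0,\ l\notin J}\frac1{|\lambda_l-E|}\le n^{o(1)}(n^{-\beta}+n^{-\varepsilon/6}),\qquad
\frac1n\sum_{l\le l_0}\frac1{|\lambda_l-z_0|}\le Cn^{-\varepsilon/6},$$
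$$\frac1n\sum_{l>l_0}\Big|\frac1{\lambda_l-E}-\frac1{\lambda_l-z_0}\Big|\le C|E-z_0|(n/l_0)^{1/3}\le Cn^{-\varepsilon/2}.$$
By (I1), every entry of $\Gamma^J-\Gamma$ therefore has modulus at most $n^{-\beta+o(1)}$.

Let $a=v(h)$ and $x=v(Mh)$. For $y\in v(S)$, let $A_y$ be the sum of $s^{|\omega|}$ over walks $a\to y$ of length at most $L$ that do not start with $h$. Define $A^*_y$ likewise for walks $x\to y$ that do not start with $Mh$.

Up to $O(s^L)$, the walk sums in (4) from $a$ and from $x$ are $A_y+sA^*_y$ and $A^*_y+sA_y$. Clearness gives $A_y=\mathbf 1_{y=a}$, so
$$\Gamma^J_{ay}-s\Gamma^J_{xy}=-\mathbf 1_{y=a}+O(s^L+n^{-\beta+o(1)}).\tag{9}$$

Put $f=(H-H')u'_k=(H-E)u'_k$. Then
$$u'_k=\sum_{l\in J}Q_{lk}u_l+\Gamma^Jf .$$
The vector $f$ is supported on $v(S)$, has $\|f\|_1\le2NB$, and satisfies $f(a)=s\,u'_k(x)-s\,u'_k(v(M'h))$. Evaluate the last display at $a$, subtract $s$ times its value at $x$, and use (9). The terms $s\,u'_k(x)$ cancel, which gives the claim. ∎

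### A.3 Random switchings

A list of half-edges is *sparse* if their edges are at distance greater than $R$ from one another and from every cycle of length at most $R$.

**Lemma 7.** *Let $M$ be tame and let $y_1,\dots,y_t$ be sparse. Let $h_1,\dots,h_t$ lie on distinct edges, at distance greater than $R$ from the edges of all the $y_i$. If $\pi=\prod_i(y_i\ h_i)$, then $\pi M\pi$ is tame.*

*Proof.* The new edges are $\{y_i,Mh_i\}$ and $\{h_i,My_i\}$. Each joins two previously distant vertices. Each has an end $x$ on the old edge of $y_i$, and $x$ meets no other new edge. The new graph is therefore simple.

Suppose a subgraph with minimum degree at least two and at most $R$ vertices contains a new edge. Walk in it from $x$, starting along an old edge. Within $R$ steps the walk repeats a vertex or reaches another endpoint of a new edge. Both outcomes contradict the distance assumptions. So every such subgraph already occurs in $M$, and both tameness conditions are inherited. ∎

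Draw at most $n^{1/10}$ independent uniform half-edges in a tame graph. Only $n^{2c_0+o(1)}$ vertices are within distance $R$ of a cycle of length at most $R$. We obtain:

**(G)** The event that the list is not sparse, or comes within distance $R+1$ of a given set of $n^{o(1)}$ vertices, is a union of events that each involve at most two draws. Their probabilities sum to at most $n^{-1/2}$.

We will twice build a permutation $\pi$ from such draws, so that $M\mapsto\pi M\pi$ is an involution for each fixed draw. Set $M'=\pi M\pi$ if this matching is good, and $M'=M$ otherwise. This is an involution on good matchings. Hence **$M'$ is uniform on good matchings and independent of the draws**. By injectivity, the probability that $\pi M\pi$ is tame but not good is $n^{-\infty}$. The same holds for $\pi M'\pi$.

### A.4 Small eigenvalue gaps

From now on $\beta=\kappa/16$.

**Lemma 8.** *For fixed $K\ge2$ and $2\le j\le m+1$,*
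$$\mathbb P(\lambda_j-\lambda_{j+K-1}\le3Kn^{-1+\beta})\le n^{-\beta(K-1)+o(1)}.$$

*Proof.* Let $t=\lceil n^{\kappa/4}\rceil$, and draw $y_i,h_i$ for $i\le t$. Put $\pi=\prod_i(y_i\ h_i)$ if the draws are distinct, and $\pi=\mathrm{id}$ otherwise.

Let $\mathcal E$ be the event in the lemma. Let $\mathcal S$ be the event that the $2t$ draws are sparse in $M$ and $M'=\pi M\pi$. By (G) and Lemma 7,
$$\mathbb P(\mathcal E)\le2\,\mathbb P(\mathcal E\cap\mathcal S)+n^{-\infty}.$$

*Reduction to a small matrix.* On $\mathcal S$, we have $N=4t$ and every $h\in S$ is $R'$-clear. Let $J$ be the $\kappa$-block of $M'$ containing $j$. On $\mathcal E\cap\mathcal S$ it contains $j,\dots,j+K-1$, by Lemma 6. Put
$$\Lambda=n\operatorname{diag}(\lambda_l-\lambda'_j)_{l\in J},\qquad \Lambda'=n\operatorname{diag}(\lambda'_l-\lambda'_j)_{l\in J}.$$
Both have norm at most $n^{\kappa+o(1)}$.

As involutions of $\mathbb R^S$, the two matchings satisfy
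$$(1-sM)(M-M')(1-sM')=(1-s^2)(M-M').$$
With the column vectors $\psi=(\psi_l)_{l\in J}$ and $\psi'=(\psi'_l)_{l\in J}$, this gives
$$\Lambda Q-Q\Lambda'=\big(\langle u_l,(H-H')u'_k\rangle\big)_{l,k}=\frac{s}{1-s^2}\sum_{h\in S}\psi(h)\big(\psi'(Mh)-\psi'(M'h)\big)^{\mathsf T}.$$
Multiply on the left by $Q^{\mathsf T}$ and apply Lemma 6 with parameter $\kappa$. Replacing $Q^{\mathsf T}\psi(h)$ by $\psi'(h)$, and then $Q$ by its orthogonal polar factor, costs $N^2n^{-\kappa+o(1)}=o(1)$.

Up to $o(1)$, the eigenvalues of $\Lambda$ are therefore those of $\Lambda'+\sum_i\Xi_i$, where
$$\Xi_i=\frac{s}{1-s^2}\big(Y_1\odot\bar Y_2+Y_2\odot\bar Y_1-Y_1\odot\bar Y_1-Y_2\odot\bar Y_2\big).$$
Here $x\odot y=xy^{\mathsf T}+yx^{\mathsf T}$, and $Y_1,\bar Y_1,Y_2,\bar Y_2$ are the values of $\psi'$ at $y_i,M'y_i,h_i,M'h_i$.

*Gaussian comparison.* Now drop $\mathcal S$ and condition only on $M'$. The $\Xi_i$ are independent and identically distributed, with norm at most $n^{o(1)}$. By (2) and (6), $\|\mathbb E\sum_i\Xi_i\|=o(1)$.

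The first two terms of $\Xi_i$ are uncorrelated with the last two. So for symmetric $\Theta$, (6) gives
$$\operatorname{Var}\operatorname{tr}(\Theta\Xi_i)\ge c\sum_{k,l}\Theta_{kl}^2\big(\nu'_k\nu'_l+s^2(\lambda'_k-2)(\lambda'_l-2)\big)\ge c'\|\Theta\|_F^2 .$$

By (I4), we may replace $\sum_i\Xi_i$ by a Gaussian matrix, with error at most $n^{\beta/2}$ except with probability $n^{-\infty}$. By the variance bound, this Gaussian is the sum of a GOE matrix with entries of size $c\sqrt t$ and an independent matrix. By (I5), a given interval of length $8Kn^\beta$ contains $K$ eigenvalues with probability at most $n^{o(1)}(n^\beta/\sqrt t)^K$.

The Gaussian has norm at most $\sqrt t\,n^{o(1)}$, except with probability $n^{-\infty}$. Hence $\sqrt t\,n^{-\beta+o(1)}$ such intervals, placed around the spectrum of $\Lambda'$, capture every cluster of length at most $4Kn^\beta$. A union bound and $\sqrt t\sim n^{2\beta}$ finish the proof. ∎

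Call $j$ *$i$-isolated* if both adjacent gaps are at least $i\,n^{-1+\beta}$. *Isolated* means $1$-isolated, that is, $\{j\}$ is a $\beta$-block. By Lemma 8, each $j\in[2,m+1]$ is $3$-isolated with probability $1-o(1)$.

Fix an integer $K_0>1+1/\beta$. Let $\mathcal B$ be the event that:

- every $\beta$-block meeting $[2,m+1]$ has fewer than $K_0$ indices;
- at least $m/2$ indices of $[2,m+1]$ are $3$-isolated.

Lemma 8, a union bound and Markov's inequality give $\mathbb P(\mathcal B)\to1$.

### A.5 Boundary representation

Put $\ell_i=100^i\lceil\sqrt{\log n}\rceil$ for $i=0,1,2$. Fix a set $O$ of one or two roots and a radius $\ell\in\{\ell_0,\ell_1,\ell_2\}$.

The *patch* $T$ consists of all edges at vertices within distance $\ell-1$ of $O$, with their half-edge labels. Let $U$ be its vertex set. The unused half-edges at $U$, in lexicographic order, form its *boundary* $h_1,\dots,h_\mu$, and $\mu\le Cq^\ell=n^{o(1)}$. Each component of $T$ has at most one cycle.

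For $o\in O$, let $w_o(x)$ be the sum of $s^{|\omega|}$ over walks $o\to x$ in $T$. Put $x_i=v(h_i)$, so that $w_o(x_i)\le Cs^\ell$.

**Lemma 9.** *For low $k$ and $o,o'\in O$,*
$$u_k(o)=\frac{s}{1-s^2}\sum_iw_o(x_i)\,\psi_k(Mh_i)+O(n^{-\varepsilon/2}),\tag{10}$$
$$\Sigma_T(o,o'):=\frac1r\sum_iw_o(x_i)w_{o'}(x_i)=\sum_{\omega:o\to o'\text{ in }T}\Phi(|\omega|).\tag{11}$$

*Proof.* On the infinite tree, $(2-H)s^{\operatorname{dist}(o,\cdot)}=(1-s^2)\mathbf 1_o$. Summing over lifts gives, for $x\in U$,
$$2w_o(x)-s\sum_{y\sim_Tx}w_o(y)-s^2\,\#\{i:x_i=x\}\,w_o(x)=(1-s^2)\mathbf 1_{x=o}.$$
Multiply by $u_k(x)$, sum over $x$, and use $Hu_k=\lambda_ku_k$. This yields
$$(1-s^2)u_k(o)=s\sum_iw_o(x_i)\psi_k(Mh_i)+(2-\lambda_k)\sum_{x\in U}w_o(x)u_k(x).$$
Now (2) and (I1) give (10).

For (11), consider two walks, from $o$ and $o'$, that exit $T$ by the same boundary half-edge. Remove their longest common final segment. What remains joins into a walk $\omega:o\to o'$. The removed segment branches off $\omega$ at some time, through a half-edge that $\omega$ does not use at that time. This decomposition is a bijection.

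There are $r+(r-2)|\omega|$ choices of time and half-edge. For each choice, the weights $s^{2\cdot\text{length}}$ of the possible final segments sum to the probability that a uniform non-backtracking continuation exits $T$. This probability is one. ∎

In a tree patch, $\Sigma_T(o,o)=1$ and $0\le\Sigma_T(o,o')\le\Phi(1)$ for $o\ne o'$. If $o$ is at distance $e$ from a $g$-cycle of $T$, then
$$1\le\Sigma_T(o,o)=1+2\sum_{i\ge1}\Phi(2e+ig)\le\sigma_g^2,\tag{12}$$
with equality on the right when $e=0$.

**Choice of radius.** Call $T$ *free* if no walk of length $1,\dots,10\ell$ that starts with a boundary half-edge ends in $U$. Call $o$ *tree-like* if its patch of radius $\ell_2$ is a tree. Call two vertices *near* if their distance is at most $\ell_1$. By tameness, only $n^{o(1)}$ vertices are not tree-like. We use the following radii.

| Roots | Radius | Patch |
|---|---|---|
| one, tree-like | $\ell_0$ | a tree |
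| one, not tree-like | $\ell_2$ | one cycle |
| two, tree-like, not near | $\ell_0$ | two disjoint trees |
| two, tree-like, near | $\ell_1$ | a tree |

In each case the patch is free. In the second row, a returning walk would create a second cycle in a ball of radius $11\ell_2$. In the other rows, the walk leaves a subtree of the radius-$\ell_2$ tree and cannot return to it. In the third row it is also too short to reach the other tree.

**Resampling.** Draw independent uniform half-edges $y_1,y_2,\dots$. Put $\pi=\prod_{i\le\mu}(y_i\ h_i)$ if $y_1,\dots,y_\mu$ are distinct and lie outside $U$, and $\pi=\mathrm{id}$ otherwise. Conjugation by $\pi$ preserves $T$, so A.3 applies, and $M$ and $M'$ have the same patch. Define
$$\xi_k(o)=\frac{s}{1-s^2}\sum_iw_o(x_i)\,\psi'_k(M'y_i).$$
Let $\mathcal S$ now be the event that, for all $i$, we have $Mh_i=M'y_i$ and this half-edge is $9\ell$-clear. Put $\delta=1/\log n$.

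**Lemma 10.**

1. *If $\mathcal E$ is an event of $M$ on which $T$ is free, then $\mathbb P(\mathcal E)\le(1+o(1))\mathbb P(\mathcal E\cap\mathcal S)+n^{-\infty}$.*
2. *On $\mathcal S$, corresponding low eigenvalues of $M$ and $M'$ differ by at most $n^{-1+o(1)}$. If $J$ is a $\beta$-block of $M$ that meets $[2,m+1]$ and has $|J|<K_0$, then for $o\in O$,*
$$\big|\,\|(u_k(o))_{k\in J}\|_2-\|(\xi_k(o))_{k\in J}\|_2\,\big|\le\delta .$$
3. *Given $M'$, any bounded collection of the $\xi_k(o)$ with low $k$ can be coupled with centered Gaussians $\zeta_k(o)$ of covariance $\delta_{kl}\Sigma_T(o,o')$. The Euclidean error exceeds $\delta$ with probability $n^{-\infty}$.*

*Proof.* *Part 1.* Call the draws *generic* for a graph if they are sparse in it and at distance greater than $R+1$ from $U$. Given $M$, this has probability $1-o(1)$ by (G).

Freeness makes the vertices $a_i=v(Mh_i)$ distinct and places them outside $U$. For generic draws, Lemma 7 therefore gives $M'=\pi M\pi$, outside an event of probability $n^{-\infty}$. Then $M'y_i=Mh_i$, and $S$ consists of the half-edges $h_i,Mh_i,y_i,My_i$.

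A walk from $a_i$ that violates clearness cannot reach the distant edges of the draws. So it ends in $U$ or at some $a_{i'}$. Prepend $h_i$, and if necessary append the edge from $a_{i'}$ to $U$. The resulting walk contradicts freeness.

*Part 2.* Apply Lemma 6 with $N\le4\mu$ and $L=9\ell$, and substitute into (10). The vectors $(\xi_k(o))_{k\in J}$ and $Q^{\mathsf T}(u_k(o))_{k\in J}$ differ by at most
$$CB\mu^2s^{10\ell}+n^{-\beta+o(1)}=O(Bq^{-3\ell})=o(\delta).$$
Moreover, $Q$ is orthogonal up to $n^{-2\beta+o(1)}$.

*Part 3.* Given $M'$, the summands of $\xi$ are independent and centered. Their size is at most $CBs^\ell\le(\log n)^{-10}$. By (6) and (11), the covariance is $\delta_{kl}(1+O(n^{-2\varepsilon/3}))\Sigma_T(o,o')$, with a factor that depends only on $k$. Apply (I4) and rescale. ∎

### A.6 Tail estimates

Fix $a>0$, and let $p_a=\mathbb P(\mathcal N(0,1)^2>2a\log n)=n^{-a+o(1)}$. Call $(o,j)$ an *$a$-hit* if $o$ is tree-like, $j\in[2,m+1]$ is isolated, and $u_j(o)^2>2a\log n$.

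**Lemma 11.** *The following hold for indices in $[2,m+1]$.*

*(a) Upper tails satisfy*
$$\mathbb P(\mathcal B,\ o\text{ tree-like},\ u_j(o)^2>2a\log n)\le n^{-a+o(1)},$$
$$\mathbb P(\mathcal B,\ o\text{ not tree-like},\ u_j(o)^2>2a\sigma_{g(G)}^2\log n)\le n^{-1-a+o(1)}.$$

*(b) The pair $(o,j)$ is an $a$-hit with probability $(1+o(1))p_a$.*

*(c) The probability that $(o,j)$ and $(o',j')$ are $a$-hits and $o,o'$ are not near is at most $(1+o(1))p_a^2$. If $j\ne j'$, the probability that both are $a$-hits and $o,o'$ are near is at most $2p_a^2\,\mathbb P(o,o'\text{ near})+n^{-\infty}$.*

*(d) Let $o\ne o'$, and take a fixed number $K$ of distinct indices. All $2K$ resulting pairs are $a$-hits with probability at most $n^{-2aK/(1+\Phi(1))+o(1)}$.*

*(e) If $a<\alpha$, then with probability $1-o(1)$ the vertex $o$ has at least $mp_a/4$ $a$-hits. Also, for fixed $g$,*
$$\mathbb P\big(\mathcal B,\ o\text{ lies on a }g\text{-cycle},\ \max_ju_j(o)^2\le2a\sigma_g^2\log n\big)=o(1/n).$$

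*Proof.* We use Lemma 10 with the radii in the table. Shifting the level $\sqrt{2a\log n}$ by $O(\delta)$ changes $p_a$ by a factor $1+o(1)$.

*(a)* On $\mathcal B\cap\mathcal S$,
$$|u_j(o)|\le\|(\xi_k(o))_{k\ge2,\ |k-j|<K_0}\|_2+\delta .$$
A chi-squared variable with boundedly many degrees of freedom exceeds $2a\log n-o(1)$ with probability $n^{-a+o(1)}$. This gives the first bound.

For the second, use (12). The event that $o$ is not tree-like is determined by $T$, and it has probability at most $n^{-1+o(1)}$ by symmetry.

*(c), (d), and the upper bound in (b).* For isolated $j$, we have $|\xi_j(o)|\ge|u_j(o)|-\delta$ on $\mathcal S$. Condition on $M'$ and pass to $\zeta$. In (b) there is one standard Gaussian. In (c) there are two independent ones, and nearness is determined by the patch of radius $\ell_1$.

In (d), different indices are independent. For one index, the correlation of $\zeta=\zeta_j(o)$ and $\zeta'=\zeta_j(o')$ lies in $[0,\Phi(1)]$. Hence
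$$\mathbb P(|\zeta|>x,\ |\zeta'|>x)\le\sum_\pm\mathbb P(|\zeta\pm\zeta'|>2x)\le4e^{-x^2/(1+\Phi(1))}.$$

*The lower bound in (b).* Here we start from $M'$, with $\ell=\ell_0$. With probability $1-o(1)$, the vertex $o$ is tree-like in $M'$ and $j$ is $2$-isolated in $M'$. Fix such an $M'$. The event
$$\mathcal X=\{|\xi_j(o)|>\sqrt{2a\log n}+\delta\}$$
has conditional probability $(1+o(1))p_a$.

Replacing two draws by independent copies changes $\xi_j(o)$ by less than $\delta$. By (G), the probability that $\mathcal X$ holds and the draws are not generic for $M'$ is therefore at most $(1+o(1))n^{-1/2}p_a$.

For generic draws, $M=\pi M'\pi$ outside an event of total probability $n^{-\infty}$. Then $Mh_i=M'y_i$. Beyond $h_i$ and up to depth $R/3$, the graph $M$ coincides with the tree on one side of the edge of $y_i$ in $M'$. These trees are disjoint, and they avoid $U$ and all other vertices of $v(S)$.

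Thus $\mathcal S$ holds and $o$ is tree-like in $M$. By Lemma 10(2), $j$ is isolated in $M$, and $\mathcal X$ makes $(o,j)$ an $a$-hit.

*(e)* Let $I$ be the set of indices in $[2,m+1]$ that are $2$-isolated in $M'$. On $\mathcal B\cap\mathcal S$, we have $|I|\ge m/2$, and every index in $I$ is isolated in $M$.

Condition on any $M'$ with $|I|\ge m/2$. The events
$$|\xi_j(o)|>\sqrt{2a\Sigma_T(o,o)\log n}+\delta,\qquad j\in I,$$
have probabilities $(1+o(1))p_a$. Their pairwise intersections have probabilities $(1+o(1))p_a^2$. Since $mp_a\to\infty$, Chebyshev's inequality shows that at least $mp_a/4$ of them occur with conditional probability $1-o(1)$.

Now apply Lemma 10(1) and (2). A given $o$ is tree-like with probability $1-o(1)$, which proves the first claim. The event that $o$ lies on a $g$-cycle is determined by $T$, has probability $O(1/n)$, and gives $\Sigma_T(o,o)=\sigma_g^2$. This proves the second. ∎

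### A.7 Proof of Theorem 2

The numbers of $g$-cycles converge jointly to independent Poisson variables with means $q^g/(2g)$ (Bollobás, 1980). So the girth is tight, and each value $g\ge3$ has positive limiting probability.

*Upper bound.* Sum Lemma 11(a) over the $nm$ pairs $(o,j)$. Take any $a>1+\alpha$ in its first inequality and any $a>\alpha$ in its second. Both sums tend to zero, and $\mathbb P(\mathcal B)\to1$.

*Lower bound $\alpha\sigma^2_{g(G)}$.* We may assume $\alpha>0$. Fix $0<a<\alpha$ and $g$, and sum the second estimate of Lemma 11(e) over $o$. With probability tending to one, every vertex on a $g$-cycle has $\max_ju_j(o)^2>2a\sigma_g^2\log n$. Tightness of the girth gives the bound.

*Lower bound $1+\alpha$.* Fix $0<a<1+\alpha$, and let $X$ be the number of $a$-hits. By Lemma 11(b),
$$\mathbb EX=(1+o(1))nmp_a=n^{1+\alpha-a+o(1)}.$$
Each vertex is near only $n^{o(1)}$ vertices. Split pairs of hits into those with distant roots, those with near roots and different indices, and those with near roots and equal indices. Lemma 11(c) gives
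$$\mathbb EX^2\le(1+o(1))(nmp_a)^2+n^{1+o(1)}m^2p_a^2+n^{o(1)}\mathbb EX=(1+o(1))(\mathbb EX)^2 .$$
Hence $X>0$ with probability tending to one. ∎

### A.8 Proofs of Lemma 1 and Theorem 3

Vertices with $Z=0$ contribute at most $|\operatorname{Im}D_{\mathcal A}|$ hybrid codes, and the others contribute at most $n_+$. Also $|\operatorname{Im}F|\ge|\operatorname{Im}Z|$. This proves Lemma 1.

For Theorem 3, put $\theta=\frac\eta2\max\{1+\alpha,\alpha\sigma_g^2\}$. The hypothesis of part 1 is equivalent to $\alpha<\theta$, and that of part 2 to $\alpha>\theta$.

A coordinate of $Z(o)$ is zero if $u_j(o)^2<\eta W/2$ and nonzero if $u_j(o)^2>\eta W/2$. Given $g(G)=g$, Theorem 2 yields
$$\eta W/2=(2\theta+o_{\mathbb P}(1))\log n.\tag{13}$$
The conditioning event has probability bounded away from zero, so it preserves events of probability $1-o(1)$.

*Part 1.* Choose $a$ with $\alpha<a<\theta$. By Lemma 11(a), the expected number of tree-like vertices with some $u_j(o)^2>2a\log n$, counted on $\mathcal B$, is at most $n^{1+\alpha-a+o(1)}$. Only $n^{o(1)}$ vertices are not tree-like. Markov's inequality and (13) give $n_+\le n^{1-c}$ with probability tending to one. Lemma 1 then gives the error bound.

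*Part 2.* Since $\Phi(1)<1$, we can choose $0<a_-<\theta<a_+<\alpha$ such that
$$\chi:=\frac{2a_-}{1+\Phi(1)}-a_+>0 .$$
Fix an integer $K>2/\chi$. Call a vertex *rich* if it has at least $mp_{a_+}/4$ $a_+$-hits. By Lemma 11(e), all but $o_{\mathbb P}(n)$ vertices are rich.

Let $Y$ count the tuples $(o,o',j_1,\dots,j_K)$, with $o\ne o'$ and distinct indices, for which all $2K$ pairs are $a_-$-hits. By Lemma 11(d),
$$\mathbb EY\le n^{2+K(\alpha-a_+)-K\chi+o(1)}.$$

By (13), we may assume $2a_-\log n<\eta W/2<2a_+\log n$. Suppose two rich vertices $o\ne o'$ have the same code. Each $a_+$-hit $(o,j)$ gives a nonzero coordinate at $o$, and hence at $o'$. Both $(o,j)$ and $(o',j)$ are then $a_-$-hits. Therefore
$$Y\ge(mp_{a_+}/4-K)^K=n^{K(\alpha-a_+)+o(1)}.$$
By Markov's inequality, this has probability at most $n^{2-K\chi+o(1)}\to0$.

So with probability tending to one, the rich vertices have distinct codes. Hence $|\operatorname{Im}Z|=n-o_{\mathbb P}(n)$, and Lemma 1 transfers the conclusion to $F$. ∎

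### A.9 Proofs of Corollaries 4 and 5

With probability tending to one, the diameter is $O(\log n)$. Every list of $k\le c\log n/\log\log n$ anchors then satisfies
$$|\operatorname{Im}D_{\mathcal A}|\le(C\log n)^k\le n^{c+o(1)},$$
as in Yan et al. (2026a, Lemma 5). Theorem 3(1) applies for every fixed girth, and the girth is tight. This proves Corollary 4.

For Corollary 5, apply Theorem 3 with no anchors. Given $g(G)=g$, the error tends to $0$ if $\eta\sigma_g^2<2$ and to $1$ if $\eta\sigma_g^2>2$. Since $\sigma_g^2$ decreases to $1$, the first case occurs exactly when $G$ has no cycle whose length lies in the finite set $\{g\ge3:\eta\sigma_g^2>2\}$. The Poisson limit for cycle counts gives the stated probability. ∎
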